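# When Do Deep and Shallow Neural Tangent Kernels Share Their Eigenfunctions?

Claude

*Autonomous unpublished manuscript*

## Abstract

For uniform data on the sphere, the Neural Tangent Kernel (NTK) of a fully connected ReLU network has the same eigenfunctions at every depth. Basri et al. (2020) observed numerically that this seems to persist under a non-uniform density. We determine when it does. Consider a generic smooth density $p$ on the circle and a bias-free network with $L$ hidden layers. Among frequencies $\omega\gg L$, the deep eigenfunctions approach the two-layer ones exactly when $L^2\ll\omega\ll L^{10}$. Above this window the two are asymptotically orthogonal. There, apart from resonances, the deep eigenfunctions split into two families: even frequencies live on the half of the circle where $p(\mathbf x)>p(-\mathbf x)$, and odd frequencies live on the other half. We give explicit expressions for both families and a Landau–Zener law for the transition. We also prove the splitting in every dimension, for every smooth positive density and almost every learning rate of the first layer.

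## 1 Introduction

In the NTK model, gradient descent fits each eigenfunction of the kernel at a rate set by its eigenvalue. The eigenfunctions therefore define what "frequency" means to a network. For uniform data, symmetry forces them to be spherical harmonics at every depth.

Basri et al. (2020) studied non-uniform data. For two-layer networks with bias, and input on the circle, they described eigenfunctions whose local frequency is proportional to $\sqrt{p(x)}$. They then measured the same local frequencies for a bias-free network of depth 10, and could not tell the two sets of eigenfunctions apart. No symmetry explains this agreement. We ask whether it holds at all frequencies, and if not, where it ends.

The answer depends on a small feature of the deep kernel. Besides its corner at angle $0$, it has a corner at angle $\pi$, weaker by a factor $\beta\asymp L^{-5}$. This corner couples each point to its antipode. The coupling is resonant where $p(\mathbf x)=p(-\mathbf x)$, and every continuous density has such points. A wave of frequency $\omega\ll\beta^{-2}$ passes through them. A wave of frequency $\omega\gg\beta^{-2}$ is transferred to the antipode, so on leaving the denser half of the circle it re-enters that half at the other end.

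We prove four results. Theorem 1 gives the high-frequency eigenfunctions and eigenvalues of the deep NTK on the circle, with errors explicit in the depth. Theorem 2 shows that deep and two-layer eigenfunctions agree in the window $L^2\ll\omega\ll L^{10}$, and that both ends are sharp. Theorem 3 describes the transition at the upper end. Theorem 4 extends the splitting to $\mathbb S^{d-1}$. In particular, at every fixed depth the agreement eventually fails completely.

## 2 Prior work

The NTK is due to Jacot et al. (2018). Its spectrum for two layers and uniform data was computed by Basri et al. (2019), among others. Geifman et al. (2020), Chen and Xu (2021), and Bietti and Bach (2021) showed that the deep NTK, the shallow NTK and the Laplace kernel have the same reproducing kernel Hilbert space, up to parity constraints. Bietti and Bach also showed that the singularity at angle $\pi$ gives even and odd harmonics different leading constants. Theirs is the closest result to ours. It concerns uniform data, where that singularity cannot affect the eigenfunctions.

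For non-uniform data, Velikanov and Yarotsky (2021) derived leading eigenvalue asymptotics in Euclidean space. Zhao et al. (2026) studied how the eigenvalues of a two-layer kernel on $\mathbb S^2$ split when the uniform measure is perturbed. The derivation of Basri et al. (2020) meets antipodal terms and handles them by taking $p$ to have period $\pi$, in which case there is no denser half. We know of no earlier description of the eigenfunctions of a deep NTK under a non-uniform density on the sphere.

Our tools are classical. We use the adiabatic approximation (Born and Fock, 1928) and the theory of avoided crossings (Zener, 1932; Stückelberg, 1932; see Hagedorn, 1991, and Colin de Verdière et al., 1999, for rigorous treatments). Estimates for deep ReLU kernels related to those in Appendix A appear in Hayou et al. (2019), Buchanan et al. (2021) and Wang et al. (2021). In higher dimension we combine the decoupling of elliptic systems (Taylor, 1975; Capoferri and Vassiliev, 2022) with the idea of following eigenvalues along a parameter (Hassell, 2010).

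## 3 Preliminaries

We use the deep model of Basri et al. (2020): a bias-free ReLU network with $L\ge2$ hidden layers, all weights trained. For inputs at angle $\theta\in[0,\pi]$, set

$$\phi(\theta)=\arccos\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \theta_0=\theta,\quad \theta_{l+1}=\phi(\theta_l).$$

The standard NTK recursion gives

$$k(\theta)=\sum_{l=0}^{L}\cos\theta_l\prod_{j=l}^{L-1}\Big(1-\frac{\theta_j}{\pi}\Big).\tag{1}$$

The term $l=0$ comes from the first layer. Every term is a power series in $\cos\theta$ with nonnegative coefficients, and those of $\cos\theta_L$ are all positive. Hence convolution with $k$ is positive and injective.

Let $\alpha_j$ be the value of $\theta_j$ at $\theta=\pi$. Since $\phi'(0)=1$ and $\phi'(\pi)=0$, the two corners of $k$ are measured by

$$c_L=-2k'(0)=\frac{L(L+1)}{\pi},\qquad \beta=-\frac{k'(\pi)}{k'(0)}=\frac{2}{L(L+1)}\prod_{j=1}^{L-1}\Big(1-\frac{\alpha_j}{\pi}\Big).\tag{2}$$

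As $\alpha_1=\pi/2$, we have $0<\beta\le 1/(L(L+1))\le1/6$.

The density $p$ is smooth and positive throughout. An eigenfunction is a real solution of $\int k(\mathbf x,\mathbf z)p(\mathbf z)f(\mathbf z)\,d\mathbf z=\lambda f(\mathbf x)$, normalized for the inner product $\langle f,h\rangle_p=\int fhp$. We write $\tilde f(\mathbf x)=Jf(\mathbf x)=f(-\mathbf x)$ and define

$$m=\frac{p+\tilde p}2,\qquad \delta=\frac{p-\tilde p}{2},\qquad g=\sqrt{\delta^2+\beta^2p\tilde p},\qquad p_\pm=m\pm g.\tag{3}$$

The *effective densities* $p_\pm$ are bounded below, because $p_+p_-=(1-\beta^2)p\tilde p$. As $\beta\to0$ they tend to $\max(p,\tilde p)$ and $\min(p,\tilde p)$. We call $\{\delta>0\}$ the *dense half*, $\{\delta<0\}$ the *sparse half*, and the zeros of $\delta$ *crossings*.

On $\mathbb S^1$ we use the angle $x$, so $\tilde f(x)=f(x+\pi)$. We call $p$ *generic* if $\tilde p/p$ has finitely many critical points and none of them is a crossing. An example is $p=(1+s\sin x)/2\pi$ with $0<s<1$. The *frequency* of an eigenfunction is $\omega=\sqrt{c_L/\lambda}$. By Lemma 1 below and the min–max principle, $\omega$ is comparable to the index of $\lambda$ once either is large compared with $L$. On the circle, all constants $C$ and implied constants depend only on $p$.

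Finally, let $\Psi(x)=\int_0^x\sqrt p$ and $Z=\Psi(2\pi)/2\pi$. For integers $q\ge1$ and real $b$, put

$$h_{q,b}=(\pi Z)^{-1/2}\,p^{-1/4}\cos\Big(\frac qZ\Psi+b\Big).\tag{4}$$

These unit vectors are the smooth-density form of the expression of Basri et al. Every high-frequency eigenfunction of their two-layer kernel $(1+\cos\theta)(\pi-\theta)/4\pi$ equals some $h_{q,b}+O(1/q)$; see Appendix B.

## 4 The eigenfunctions of deep NTK under a non-uniform density

We first turn the integral equation on the circle into a differential equation, with a remainder controlled uniformly in the depth.

**Proposition 1.** *We have $\beta\asymp L^{-5}$. On $\mathbb S^1$ the eigenvalue equation is equivalent to*

$$-f''=\omega^2\big(pf+\beta\,\tilde p\tilde f\,\big)+Rf,\tag{5}$$

*where $R$ is a real, even Fourier multiplier with $\|R\|\le CL^2$.*

The proof is in Appendix A. The term $R$ will set the lower end of the window, and $\beta$ the upper end.

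### 4.1 Two families of eigenfunctions

Define

$$\Psi_\pm(x)=\int_0^x\sqrt{p_\pm},\qquad Z_\pm=\frac{\Psi_\pm(2\pi)}{2\pi},\qquad u_\pm=p_\pm^{1/4}\sqrt{\frac{1\pm\delta/g}{2p}},$$

and the progressions $\Lambda_+=\{q/Z_+: q\text{ even}\}$ and $\Lambda_-=\{q/Z_-: q\text{ odd}\}$.

**Theorem 1.** *Let $p$ be generic and $\omega\ge C\beta^{-2}$, and put $\epsilon=1/(\omega\beta^2)\asymp L^{10}/\omega$.*

*(a) For every eigenfunction of frequency $\omega$ there are complex numbers $a_\pm=O(1)$ such that, uniformly in $x$,*

$$f=\sum_\pm u_\pm\,\mathrm{Re}\big(a_\pm e^{i\omega\Psi_\pm}\big)+O(\epsilon),\qquad |a_\pm|\,\mathrm{dist}(\omega,\Lambda_\pm)=O(\epsilon).$$

*(b) If $\omega\in\Lambda_+\cup\Lambda_-$, then two orthogonal eigenfunctions have frequency $\omega+O(\epsilon)$.*

The eigenvalues are thus asymptotically $c_LZ_+^2/q^2$ for even $q$ and $c_LZ_-^2/q^2$ for odd $q$. For uniform data, $Z_+/Z_-=1+O(L^{-5})$. For generic $p$ the ratio stays bounded away from 1 at all depths.

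Away from the crossings, $u_+$ is close to $p^{-1/4}$ on the dense half and is $O(\beta)$ on the sparse half. The reverse holds for $u_-$. An eigenfunction can contain both waves only when its frequency is close to both progressions, and this is rare.

**Corollary 1.** *Fix $L$ and a generic $p$ with $\Lambda_+\cap\Lambda_-=\emptyset$. Apart from indices of density zero, any orthonormal eigenbasis consists of two subsequences, of densities $Z_\pm/(Z_++Z_-)$, along which*

$$f^2p\,dx\ \rightharpoonup\ \frac{\sqrt{p_\pm}}{2\pi Z_\pm}\Big(1\pm\frac\delta g\Big)dx .$$

*The first limit gives mass $1-O(L^{-5})$ to the dense half. The second gives mass $1-O(L^{-5})$ to the sparse half.*

For two layers there is a single limit, $\sqrt p\,dx/(2\pi Z)$, spread over the whole circle. The hypothesis of the corollary holds whenever $Z_+/Z_-$ is irrational. For $p=(1+s\sin x)/2\pi$ this ratio increases strictly with $s$, so the hypothesis holds at all depths for all but countably many $s$.

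To prove these statements we view $(f,\tilde f)$ as a two-level system evolving in $x$. Its levels $\omega\sqrt{p_\pm}$ are separated by at least $\omega\beta/C$, and its eigenvectors turn over a length of order $\beta$. The evolution is therefore adiabatic when $\omega\beta^2$ is large. Appendix B gives the details.

### 4.2 The window of agreement

We compare a deep eigenfunction with the two-layer family (4) through its best correlation,

$$\mathrm{corr}(f)=\sup_{q,b}\,\langle f,h_{q,b}\rangle_p\in[0,1].$$

**Theorem 2.** *Let $p$ be generic. Take any sequence of depths $L\ge2$ and eigenfunctions $f$ with $\omega/L\to\infty$. Then*

$$\mathrm{corr}(f)\to1\quad\Longleftrightarrow\quad \omega/L^2\to\infty\ \text{ and }\ \omega/L^{10}\to0 .$$

*If $\omega/L^{10}\to\infty$, and in particular if $L$ is fixed, then $\mathrm{corr}(f)\to0$.*

This theorem has no arithmetic hypothesis and no exceptional eigenfunctions. Outside the window, the phase of $f$ acquires a correction that is not proportional to $\Psi$, so no choice of $q$ and $b$ absorbs it. The proof is in Appendix C.

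### 4.3 The transition

Suppose that the only crossings are $0$ and $\pi$, and that the dense half is $(0,\pi)$. We measure the intensity of $f$ on the two halves by

$$E_+=\frac{\int_0^\pi f^2p}{\int_0^\pi\sqrt p},\qquad E_-=\frac{\int_{-\pi}^0 f^2p}{\int_{-\pi}^0\sqrt p}.$$

For two-layer eigenfunctions, $E_+/E_-\to1$.

**Theorem 3.** *There is a universal function $\chi$ with the following property. Let $p$ be generic and as above. Along any sequence of eigenfunctions with $L\to\infty$ and*

$$\frac{\pi\,\omega\beta^2\,p(0)^{3/2}}{p'(0)-p'(\pi)}\to\tau\in(0,\infty),$$

*we have*

$$\frac{(E_+-E_-)^2}{4E_+E_-}=(e^{\tau}-1)\cos^2\Big(\frac\pi2\,\omega(Z_+-Z_-)+\chi(\tau)\Big)+o(1).$$

A wave passes straight through a crossing with the Landau–Zener probability $e^{-\tau}$. The cosine records interference between successive passages. The proof is in Appendix D.

For a sense of scale, take $p=(1+\frac12\sin x)/2\pi$. Then $\tau=1$ when the local frequency $\omega\sqrt{p(0)}$ equals $1/(\pi\beta^2)$. By (2) this is about $11$ for $L=2$, about $130$ for $L=3$, and about $6\cdot10^5$ for $L=10$.

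These results are consistent with the measurements of Basri et al., which used a piecewise constant density with $p\ne\tilde p$ on every piece. There $\sqrt{p_\pm}$ differ from $\sqrt p$ and $\sqrt{\tilde p}$ by $O(\beta^2)$, and $\beta^2<10^{-6}$ for $L=10$.

### 4.4 Higher dimension

On $\mathbb S^{d-1}$ we have no explicit eigenvalues, so we remove resonances by varying a parameter. Training the first layer at $\eta>0$ times the rate of the others multiplies the term $l=0$ of (1) by $\eta$. The ratio of the corners becomes

$$\beta(\eta)=\beta\cdot\frac{\eta(L+1)}{2\eta+L-1}\in(0,\tfrac14),$$

and we define $g$ and $p_\pm$ by (3) with this value.

**Theorem 4.** *Let $d\ge2$ and $L\ge2$, and let $p$ be any smooth positive density on $\mathbb S^{d-1}$. For almost every $\eta>0$, every eigenfunction satisfies*

$$f=\sqrt{\frac{1\pm\delta/g}{p}}\;v+O(\lambda^{1/d})\quad\text{in }L^2,$$

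*where either the sign is $+$ and $v$ is even, or the sign is $-$ and $v$ is odd. Both cases occur infinitely often. The constant depends on $p$, $L$ and $\eta$.*

Thus, of the mass on a pair $\{\mathbf x,-\mathbf x\}$, the point $\mathbf x$ asymptotically receives the fraction $(1\pm\delta/g)/2$. One family puts all but a fraction $O(\beta(\eta)^2/\delta^2)$ on the denser point of each pair, and the other does so on the sparser point. The proof is in Appendix E.

## 5 Conclusion

Deep and shallow ReLU kernels define the same function space, but under a generic density their eigenfunctions agree only over a limited range of frequencies. Beyond it, the deep kernel responds to the effective densities $p_\pm$ and assigns even and odd frequencies to opposite halves of the input space.

The splitting is a property of the bias-free model. A zero-initialized bias in the first layer, trained at the same rate, replaces $\cos\theta$ by $1+\cos\theta$ in the term $l=0$ and removes the corner at $\pi$. Our theorems concern individual eigenfunctions of the population operator, and do not imply that the trained predictors are far apart. We leave open the range $\omega=O(L)$, and Theorem 4 at the particular value $\eta=1$.

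## A The differential equation: proof of Proposition 1

Let $\hat k(q)=2\int_0^\pi k(\theta)\cos q\theta\,d\theta>0$ and define

$$R(q)=q^2-\frac{c_L(1+(-1)^q\beta)}{\hat k(q)}.$$

Since $J$ acts on frequency $q$ as $(-1)^q$, the equation $\hat k\,\widehat{pf}=\lambda\hat f$ is exactly (5). The proposition follows from parts (a) and (b) of the next lemma.

**Lemma 1.**

*(a) $\beta\asymp L^{-5}$.*

*(b) $|R(q)|\le CL^2$ for all $q$. In particular, $\hat k(q)\ge L^2/(C(L^2+q^2))$.*

*(c) If $L\to\infty$ and $|q|/L\to\infty$, then $R(q)/L^2\to-\gamma$, where $\gamma=5/(3\pi^2)$.*

*Proof.* Let $\kappa=\cos\phi$. Then $1-\kappa=\theta^2/2-\theta^3/3\pi+O(\theta^4)$. So $\phi=2\arcsin\sqrt{(1-\kappa)/2}$ extends analytically to a complex neighborhood of $[0,\pi]$, with $\phi=\theta-\theta^2/3\pi+O(\theta^3)$.

On $(0,\pi)$ we have $\kappa'=-(1-\theta/\pi)\sin\theta<0$ and $(\kappa^2+\kappa'^2)'=4\kappa'\sin\theta/\pi<0$. Hence $\kappa'^2<1-\kappa^2$, that is, $0<\phi'<1$.

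(a) The iterates decrease to $0$ and satisfy

$$1/\theta_{j+1}=1/\theta_j+1/(3\pi)+O(\theta_j).\tag{6}$$

Therefore $\alpha_j=3\pi/j+O(j^{-2}\log(j+1))$, and the product in (2) is $\asymp L^{-3}$.

(b) Let $\theta\in[0,\pi]$ and $|z-\theta|\le r_0/L$, and let $z_l$ be the iterates of $z$. Since $|\phi'|\le1$ on $[0,\pi]$,

$$|z_{l+1}-\theta_{l+1}|\le|z_l-\theta_l|\,(1+C|z_l-\theta_l|).$$

For a small absolute constant $r_0$, induction gives $|z_l-\theta_l|\le2r_0/L$ for $l\le L$. So $k$ is analytic on this disc, all subproducts in (1) are bounded, and $|k|\le CL$.

For $j\ge1$ we have $\theta_j\le\pi/2$, where $\phi'$ is bounded below, so $|\phi'(z_j)|\le(1+C/L)\phi'(\theta_j)$. Also $|\phi'(z)|\le\phi'(\theta)+C/L$. The chain rule gives $|dz_l/dz|\le C(\theta_l'+1/L)$, where $\theta_l'=d\theta_l/d\theta$. Since $z_l$ occurs in only $l+1$ terms of (1),

$$|k'(z)|\le C\Big(L+\sum_{l=0}^L(l+1)\theta_l'\Big).$$

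The right side is $O(L^2)$ at $\theta=0$ and $O(L)$ at $\theta=\pi$. Its integral over $[0,\pi]$ is $O(L)$, because $\int_0^\pi\theta_l'=\alpha_l$. Cauchy's estimates now give

$$|k'''(0)|\le CL^4,\qquad |k'''(\pi)|\le CL^3,\qquad \int_0^\pi|k^{(5)}|\le CL^5.$$

Integrating by parts five times, we obtain for $q\ge1$

$$\hat k(q)=\frac{c_L(1+(-1)^q\beta)}{q^2}+\frac{2k'''(0)+O(L^3)}{q^4}+O\Big(\frac{L^5}{q^5}\Big).$$

For $q\ge C_0L$ with $C_0$ large, it follows that $\hat k(q)\asymp L^2/q^2$ and

$$R(q)=\frac{2k'''(0)}{c_L(1+(-1)^q\beta)}+O\Big(L+\frac{L^3}{q}\Big)=O(L^2).\tag{7}$$

The Fourier coefficients of $\cos^n\theta$ are binomial coefficients times a constant, and do not increase when $q\ge0$ is replaced by $q+2$. Hence $\hat k(q)\ge\hat k(q+2)$. So $\hat k(q)\ge1/C$ for $0\le q\le C_0L$, and $R(q)=O(L^2)$ in this range too.

(c) Put $\theta=3\pi u/L$ with $u>0$ fixed. By (6), $\theta_j=\frac{3\pi}{L}\frac{u}{1+uj/L}(1+O(1/L))$ for $j\le L$. Therefore

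$$\frac1L\,k\Big(\frac{3\pi u}L\Big)\to\int_0^1\Big(\frac{1+us}{1+u}\Big)^3ds=\frac14\sum_{j=0}^3(1+u)^{-j}.$$

The left side is analytic and uniformly bounded on a fixed disc about $u=0$, so its derivatives there converge by Vitali's theorem. The limit has third derivative $-45/2$ at $0$. Thus $k'''(0)\sim-5L^4/(6\pi^3)$, and (7) gives the claim. ∎

## B The two-level system: proofs of Theorem 1 and Corollary 1

### B.1 Reduction to first order

Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $D=\mathrm{diag}(1,-1)$, $B=I+\beta S$ and $P=\mathrm{diag}(p,\tilde p)$. Define

$$M=B^{1/2}PB^{1/2}=mI+\beta mS+\sqrt{1-\beta^2}\,\delta D .$$

Its eigenvalues are $p_\pm$, and $M(x+\pi)=SM(x)S$. Put

$$N=M^{1/2},\qquad G=M^{1/4},\qquad A=\tfrac12(G'G^{-1}-G^{-1}G').$$

These matrices are smooth in $x$ and in $\beta\in[0,1/6]$. The matrix $A$ is antisymmetric and vanishes for $\beta=0$, so $A$ and $A'$ are $O(\beta)$.

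**Lemma 2.** *Let $f$ be an eigenfunction with $\omega\ge L^2$. There is a solution of*

$$Y'=(i\omega N+A)Y,\tag{8}$$

*of constant length $|Y|\le C$, such that uniformly on bounded intervals*

$$(f,\tilde f)^T=B^{1/2}G^{-1}\,\mathrm{Re}\,Y+O(L^2/\omega),\qquad Y(x+\pi)=SY(x)+O(L^2/\omega).\tag{9}$$

*Proof.* By (5), $U=B^{-1/2}(f,\tilde f)^T$ satisfies $-U''=\omega^2MU+RU$. Pairing with $U$ gives $\|U'\|_{L^2}\le C\omega$. Hence

$$W=GU-i\omega^{-1}G^{-1}U'$$

is bounded in $L^2$, and $W(x+\pi)=SW(x)$. With $A_1=\frac12(G'G^{-1}+G^{-1}G')$, differentiation gives

$$W'=(i\omega N+A)W+A_1\overline W+i\omega^{-1}G^{-1}RU.$$

Since $i\omega N+A$ is anti-Hermitian, $|(|W|^2)'|\le C|W|^2+C\omega^{-1}|RU||W|$. The integral of this bound over a period is $O(1)$, so $\sup|W|\le C$.

Let $X$ be the solution of $NX+XN=A_1$, which is smooth uniformly in $\beta$. Put $V=W+(i\omega)^{-1}X\overline W$. Then $V=W+O(1/\omega)$, and the leading terms in $\overline W$ cancel from its derivative:

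$$V'=(i\omega N+A)V+O\big((1+|RU|)/\omega\big).$$

The error has $L^1$ norm $O(L^2/\omega)$, and the propagator of (8) is unitary. By Duhamel's formula, the solution with $Y(0)=W(0)$ satisfies $W=Y+O(L^2/\omega)$. Since $U=G^{-1}\mathrm{Re}\,W$, this gives (9). ∎

The two-layer kernel has positive Fourier coefficients (Basri et al., 2019), equal to $1/(\pi q^2)+O(q^{-4})$. It therefore satisfies (5) with $\omega^2=1/(\pi\lambda)$, $\beta=0$ and bounded $R$. The same proof applies, and now the first coordinate of $Y$ is $ae^{i\omega\Psi}$. So $f=p^{-1/4}\mathrm{Re}(ae^{i\omega\Psi})+O(1/\omega)$, and periodicity puts $\omega Z$ within $O(1/\omega)$ of an integer. This proves the claim after (4).

### B.2 The amplitudes

Define $\vartheta\in(0,\pi/2)$ by $\cot2\vartheta=\sqrt{1-\beta^2}\,\delta/(\beta m)$. The unit eigenvectors of $M$ are

$$e_+=(\cos\vartheta,\sin\vartheta)^T,\qquad e_-=(\sin\vartheta,-\cos\vartheta)^T,$$

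and they satisfy $e_\pm(x+\pi)=\pm Se_\pm(x)$. Write $Y=\sum_\pm a_\pm(x)e^{i\omega\Psi_\pm}e_\pm$. Then (8) becomes

$$a_+'=-we^{-i\omega\Phi}a_-,\qquad a_-'=we^{i\omega\Phi}a_+,\tag{10}$$

where $\Phi=\Psi_+-\Psi_-$ and $w=\vartheta'+e_-^TAe_+$.

The vector $P^{1/2}B^{1/2}e_\pm$ has squared length $p_\pm$. It is an eigenvector of $P^{1/2}BP^{1/2}=mI+\delta D+\beta\sqrt{p\tilde p}\,S$ with eigenvalue $p_\pm$, so its first coordinate has square $p_\pm(1\pm\delta/g)/2$. This coordinate never vanishes and is positive at the crossings. Hence the first coordinate of $B^{1/2}G^{-1}e_\pm$ is $u_\pm$. Since $p_\pm$ has period $\pi$, (9) now reads

$$f=\sum_\pm u_\pm\mathrm{Re}\big(a_\pm(x)e^{i\omega\Psi_\pm}\big)+O(L^2/\omega),\tag{11}$$

$$\pm e^{i\pi\omega Z_\pm}a_\pm(x+\pi)=a_\pm(x)+O(L^2/\omega).\tag{12}$$

**Lemma 3.** *Let $p$ be generic. On an interval of length at most $2\pi$ at distance at least $r\ge0$ from the crossings, any two values of $a_\pm$ differ by at most $C|Y|\,\beta/(\omega(\beta+r)^3)$.*

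*Proof.* The zeros of $\delta$ are simple, so $g\asymp\beta+\mathrm{dist}(x,\{\delta=0\})$. We have $|g'|\le C$, $\Phi'\asymp g$ and $|\Phi''|\le C$. From

$$2\vartheta'=\beta\sqrt{1-\beta^2}\,(m'\delta-m\delta')/g^2$$

we get $|w|\le C\beta g^{-2}$ and $|w'|\le C\beta g^{-3}$. Using (10) and $\beta\le Cg$,

$$|wa_\mp/\Phi'|\le C|Y|\beta g^{-3},\qquad |(wa_\mp/\Phi')'|\le C|Y|\beta g^{-4}.$$

Now integrate (10) by parts, writing $e^{\pm i\omega\Phi}=(\pm i\omega\Phi')^{-1}(e^{\pm i\omega\Phi})'$. ∎

### B.3 Proof of Theorem 1

(a) We have $L^2/\omega\le\epsilon$. Lemma 3 with $r=0$ shows that $a_\pm$ are constant up to $O(\epsilon)$. So (11) gives the expansion, and (12) gives $a_\pm(e^{i\pi\omega Z_\pm}\mp1)=O(\epsilon)$. Finally, $|e^{i\pi\omega Z_\pm}\mp1|\asymp\mathrm{dist}(\omega,\Lambda_\pm)$.

(b) Let $\omega\in\Lambda_\pm$ and $a\in\mathbb C$. Let $U$ be the real solution of $-U''=\omega^2MU$ with $W(0)=ae_\pm(0)$. Gronwall's inequality bounds $W$, so the proof of Lemma 2 and Lemma 3 give

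$$W=ae^{i\omega\Psi_\pm}e_\pm+O(\epsilon|a|)\quad\text{on }[-\pi,\pi].$$

The difference $\Delta=SU(\cdot-\pi)-U$ solves the same equation. Because $\omega\in\Lambda_\pm$, it satisfies $|\Delta|+|\Delta'|/\omega\le C\epsilon|a|$ on $[0,\pi]$.

Choose a smooth $\zeta$ supported in $(-\pi,\pi)$ with $\sum_j\zeta(x+j\pi)=1$, and set $U^\sharp(x)=\sum_jS^j(\zeta U)(x+j\pi)$. Then $U^\sharp(x+\pi)=SU^\sharp(x)$, so $B^{1/2}U^\sharp=(h,\tilde h)^T$ for a function $h$ on the circle. On $[0,\pi]$ we have $U^\sharp=U+(1-\zeta)\Delta$. Hence $h$ satisfies (5) with an $L^2$ error of size $O((\omega\epsilon+L^2)|a|)=O(\omega\epsilon|a|)$.

The map $a\mapsto h$ is real-linear, and $\|h\|\asymp|a|$ for small $\epsilon$. The operator $p^{-1}(1+\beta J)^{-1}(-\partial_x^2-R)$ is self-adjoint on $L^2(p)$, and its eigenvalues are the squared frequencies. By the spectral theorem, at least two of them lie within $C\omega\epsilon$ of $\omega^2$. ∎

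### B.4 Proof of Corollary 1

Normalization forces $\max|a_\pm|\ge1/C$. So every large frequency lies within $C\epsilon$ of a point of $\Lambda_+\cup\Lambda_-$. The eigenfunctions attached to one such point lie within $O(\epsilon)$ of a four-dimensional space, so there are at most four of them.

Call a point of $\Lambda_\pm$ resonant if it lies within $\sqrt\epsilon$ of $\Lambda_\mp$. If $Z_+/Z_-$ is irrational, resonant points have density zero by equidistribution. If it is rational, the two progressions are disjoint and have a common period, so only finitely many points are resonant. In both cases we discard the eigenfunctions attached to resonant points.

At any other point of $\Lambda_\pm$, Theorem 1(a) gives $a_\mp=O(\sqrt\epsilon)$. Together with part (b), this shows that exactly two eigenfunctions are attached to it, which gives the stated densities. The limit measures follow from the Riemann–Lebesgue lemma and $\int u_\pm^2p=\pi Z_\pm$. Finally, $1-|\delta|/g\le\beta^2p\tilde p/g^2$, and the right side has integral $O(\beta)$. ∎

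## C The window: proof of Theorem 2

The window is Case 2 below. A sequence that violates the window conditions has a subsequence in Case 1, 3 or 4. We will use that $h_{q,b}^2p\,dx$ gives each fixed arc a mass bounded below, uniformly in $q\ge1$ and $b$.

**Case 1: $\omega\beta^2\to\infty$.** By Theorem 1 it suffices to show that

$$\int p^{3/4}u_\pm\,e^{i(\omega\Psi_\pm-\xi\Psi)}\,dx\to0\quad\text{uniformly in }\xi\in\mathbb R.$$

Let $\rho=\tilde p/p$. The ratios $r_\pm=p_\pm/p$ are the roots of $r^2-(1+\rho)r+(1-\beta^2)\rho$. Implicit differentiation gives

$$\partial_\rho r_++\partial_\rho r_-=1,\qquad \partial_\rho r_+\cdot\partial_\rho r_-=\frac{\beta^2(1-\beta^2)}{(r_+-r_-)^2}.$$

Hence $\partial_\rho r_\pm\ge\beta^2/C$.

Use $s=\Psi(x)$ as the variable, so that the phase has derivative $\omega\sqrt{r_\pm}-\xi$. Remove the $\sigma$-neighborhoods of the crossings and of the critical points of $\rho$. On the remaining arcs the amplitude has $C^1$ norm at most $C_\sigma$, and the second derivative of the phase has modulus at least $\omega\beta^2/C_\sigma$. Van der Corput's lemma bounds the whole integral by $C\sigma+C_\sigma(\omega\beta^2)^{-1/2}$. Since $\sigma$ is arbitrary, $\mathrm{corr}(f)\to0$.

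**Preparation for Cases 2 and 3.** In these cases $L\to\infty$ and $L^2/\omega\to0$. Put $y=e^{-i\omega\Psi}Y_1$, where $Y_1$ is the first coordinate of $Y$. Then $y$ is bounded, and by (9),

$$f=p^{-1/4}\,\mathrm{Re}(ye^{i\omega\Psi})+o(1)\quad\text{uniformly}.$$

Let $[x_1,x_2]$ be at distance at least $r\ge\beta$ from the crossings, and let $\varsigma$ be the sign of $\delta$ on it. There $e_\varsigma=(1,0)^T+O(\beta/r)$, and

$$\sqrt{p_\varsigma}=\sqrt p+\beta^2\,\frac{\sqrt p\,\tilde p}{4\delta}+O\Big(\frac{\beta^4}{|\delta|^3}\Big).$$

Lemma 3 therefore gives

$$y(x_2)=y(x_1)\exp\Big(i\omega\beta^2\int_{x_1}^{x_2}\frac{\sqrt p\,\tilde p}{4\delta}\Big)+O\Big(\frac\beta r+\frac{\beta}{\omega r^3}+\frac{\omega\beta^4}{r^2}\Big).\tag{13}$$

**Case 2: $\omega\beta^2\to0$ and $\omega/L^2\to\infty$.** By (13), $y$ is constant up to $o(1)$ on each compact arc without crossings. We match these constants across a crossing, which we place at $0$.

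Take $r=\omega^{-1/2}$, so that the error in (13) is $o(1)$. Since $N=P^{1/2}+O(\beta)$, equation (8) shows that $y$ changes by $O(\omega\beta r)=o(1)$ on $[-r,r]$. Next apply (13) on $[-x_0,-r]$ and $[r,x_0]$, for a small fixed $x_0$. The integrand is a constant multiple of $1/x$ plus a bounded function. Its singular parts cancel between the two intervals, so the total phase is $O(\omega\beta^2)=o(1)$.

Thus $y$ is within $o(1)$ of a constant, locally uniformly away from the crossings and hence in $L^2$. Normalization keeps this constant away from $0$. The relation $Y(x+2\pi)=Y(x)+o(1)$ then gives $\mathrm{dist}(\omega Z,\mathbb Z)\to0$. Therefore $\mathrm{corr}(f)\to1$.

**Case 3: $\omega\beta^2\to t\in(0,\infty)$.** Suppose that $\|f-h_{q,b}\|_p\to0$. Fix a compact arc without crossings, use $s=\Psi(x)$ on it, and let $d\Xi/ds=\tilde p/(4\delta)$. By (13),

$$\mathrm{Re}\big(ae^{it\Xi}e^{i\omega s}\big)-\mathrm{Re}\big(a'e^{iqs/Z}\big)\to0\quad\text{in }L^2(ds),$$

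with $a$ bounded and $|a'|=(\pi Z)^{-1/2}$.

If $|q/Z-\omega|\to\infty$ along a subsequence, the two terms become orthogonal, which is impossible because the second has norm bounded below. So we may assume that $q/Z-\omega\to\xi$ and that $a$ and $a'$ converge. The squared norm above then tends to $\frac12\int|ae^{it\Xi}-a'e^{i\xi s}|^2ds$, which must vanish. Hence $\tilde p/\delta$ is constant on the arc, and so is $\tilde p/p$. This contradicts genericity.

**Case 4: $\omega/L\to\infty$ and $\omega=O(L^2)$.** Here $L\to\infty$ and $\lambda=c_L/\omega^2\to0$.

Fix $T$. By Lemma 1(b) and $\hat k\,\widehat{pf}=\lambda\hat f$, the part of $pf$ with frequencies at most $2TL$ tends to $0$ in $L^2$. Approximating $1/p$ uniformly by trigonometric polynomials, we see that the part of $f$ with frequencies at most $TL$ also tends to $0$. Lemma 1(b,c) now gives $Rf=-\gamma L^2f+o(L^2)$. Since $\omega^2\beta\to0$, equation (5) becomes

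$$p^{-1}(-f''+\gamma L^2f)=\omega^2f+o(L^2),$$

with errors measured in mean square.

Suppose that $\|f-h\|_p\to0$, where $h=h_{q,b}$. Integration by parts gives $\langle f,h\rangle_p\le C\omega/q$, so $q=O(L^2)$. Define a symmetric operator on $L^2(p)$ and a number by

$$\mathcal B=L^{-2}\big(p^{-1}(-\partial_x^2+\gamma L^2)-q^2/Z^2\big),\qquad \mu=L^{-2}(\omega^2-q^2/Z^2).$$

Direct differentiation gives $-h''=(q/Z)^2ph+O(1)$. Hence

$$\mathcal Bf=\mu f+o(1),\qquad \mathcal Bh=\gamma h/p+o(1),\qquad \|\mathcal B(h/p)\|_p\le C(1+q/L^2)=O(1).$$

For both $v=h$ and $v=h/p$, it follows that

$$\mu\langle f,v\rangle_p=\langle f,\mathcal Bv\rangle_p+o(1)=\langle h,\mathcal Bv\rangle_p+o(1)=\gamma\langle h/p,v\rangle_p+o(1).$$

The first choice gives $\mu=\gamma\langle h/p,h\rangle_p+o(1)$. The second then gives $\|h/p\|_p^2-\langle h/p,h\rangle_p^2\to0$. This difference is the variance of $1/p$ under $h^2p\,dx$. It is bounded below because $p$ is not constant, a contradiction. ∎

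## D The transition: proof of Theorem 3

We use the Landau–Zener formula (Zener, 1932). For $\kappa_1,\kappa_2>0$, a solution of

$$\psi'(s)=i(\kappa_1sD+\kappa_2S)\psi(s)\tag{14}$$

with $|\psi_1|\to1$ and $\psi_2\to0$ as $s\to-\infty$ satisfies $|\psi_1|^2\to e^{-\pi\kappa_2^2/\kappa_1}$ as $s\to+\infty$.

Let $t=\lim\omega\beta^2$ and put

$$\kappa_1=\frac{\delta'(0)}{2\sqrt{p(0)}},\qquad \kappa_2=\frac{\sqrt{t\,p(0)}}{2},$$

so that $\pi\kappa_2^2/\kappa_1=\tau$. In the variable $s=\sqrt\omega\,x$ we have, locally uniformly,

$$\omega\Phi\to2\int_0^s\sqrt{\kappa_1^2u^2+\kappa_2^2}\,du,\qquad \frac{w}{\sqrt\omega}\to\frac12\frac{d}{ds}\operatorname{arccot}\frac{\kappa_1s}{\kappa_2}.$$

So (10) converges to the equation for the amplitudes of (14) in its instantaneous eigenbasis.

The limiting generator is integrable, traceless and anti-Hermitian. It thus has a transfer matrix $\Sigma\in SU(2)$ from $-\infty$ to $+\infty$. Rescaling $s$ shows that $\Sigma$ depends only on $\tau$. The first coordinate vector equals $e_-$ at $-\infty$ and $e_+$ at $+\infty$, so $|\Sigma_{12}|^2=e^{-\tau}$. We define $\chi$ by $\Sigma_{11}=\sqrt{1-e^{-\tau}}\,e^{i\chi(\tau)}$.

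By Lemma 3, $a=(a_+,a_-)^T$ varies by at most $C\beta\sqrt\omega\,T^{-3}$ on each of the two intervals where $T/\sqrt\omega\le|x|\le\pi/2$. Taking the limit along the sequence and then letting $T\to\infty$, we obtain

$$a(\pi/2)=\Sigma\,a(-\pi/2)+o(1).$$

With (12), this shows that $a(-\pi/2)$, whose length is bounded below, is an approximate eigenvector of

$$Q=\mathrm{diag}(e^{i\varphi},e^{-i\varphi})\,\Sigma,\qquad \varphi=\frac\pi2\omega(Z_+-Z_-)-\frac\pi2.$$

The eigenvalues of $Q$ are at least $2e^{-\tau/2}$ apart, so $a(-\pi/2)$ is within $o(1)$ of an exact eigenvector $v$. Since $Q\in SU(2)$, the matrix $(Q-Q^*)/2i$ is traceless and Hermitian, and $v$ is an eigenvector of it. Therefore

$$\frac{(|v_1|^2-|v_2|^2)^2}{4|v_1|^2|v_2|^2}=\frac{(\mathrm{Im}\,Q_{11})^2}{|Q_{12}|^2}=(e^\tau-1)\sin^2(\varphi+\chi).$$

In particular, both coordinates of $v$ are bounded away from zero. Finally, (11), (12) and Lemma 3 give $E_\pm=\frac12|a_\pm(-\pi/2)|^2+o(1)$. ∎

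## E Higher dimension: proof of Theorem 4

We use the standard calculus of pseudodifferential operators (Shubin, 2001). We restrict $\eta$ to a compact interval in $(0,\infty)$, and write $\beta$ for $\beta(\eta)$. All operators below depend smoothly on $\eta$, and constants may now depend on $L$ and on the interval.

**The symbol.** The kernel is analytic in $\theta$ on $[0,\pi]$. Near the diagonal it is therefore a smooth function plus $\theta$ times a smooth function, with leading singular term $k'(0)\theta$. The same holds near the antipode, with leading singular term $\beta k'(0)(\pi-\theta)$. The Fourier transform of $-|z|$ on $\mathbb R^{d-1}$ is a positive multiple of $|\xi|^{-d}$.

After dividing by a positive constant depending on $\eta$, the integral operator is thus $K=K_1+K_2J$, where $K_1$ and $K_2$ have order $-d$ and principal symbols $|\xi|^{-d}$ and $\beta|\xi|^{-d}$. We rescale $\lambda$ accordingly.

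Regard $(f(\mathbf x),f(-\mathbf x))$ as a section of a rank-two bundle over projective space. Then $T=p^{1/2}Kp^{1/2}$ is a positive, injective, elliptic operator with principal symbol

$$\big(mI+\delta D+\beta\sqrt{p\tilde p}\,S\big)\,|\xi|^{-d}.$$

**Decoupling.** For even $v_+$ and odd $v_-$, set

$$O_0(v_++v_-)=\sqrt{1+\delta/g}\;v_++\sqrt{1-\delta/g}\;v_- .$$

This map is unitary. In the even–odd decomposition, $O_0^*TO_0$ has principal symbol $\mathrm{diag}(p_+,p_-)|\xi|^{-d}$.

Suppose that the off-diagonal part has order $-d-j$, with $j\ge1$. Dividing its symbol by $(p_+-p_-)|\xi|^{-d}=2g|\xi|^{-d}$, we find an anti-self-adjoint $X$ of order $-j$ whose commutator with the diagonal part cancels it to leading order. Conjugation by $e^X$ then lowers the off-diagonal order by one. After finitely many steps we obtain a unitary $\mathcal O$, with $\mathcal O-O_0$ of order $-1$, such that

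$$\mathcal O^*T\mathcal O=(T_+\oplus T_-)+\mathcal R,$$

where $\mathcal R$ is off-diagonal of order $-6d$. The blocks $T_\pm$ are positive and injective, with principal symbols $p_\pm|\xi|^{-d}$.

Each of $T_+$, $T_-$ and $\mathcal O^*T\mathcal O$ is an isomorphism $H^s\to H^{s+d}$. So a unit eigenvector $v$ of any of them, with eigenvalue $\lambda$, satisfies

$$\|v\|_{H^{-s}}\le C\lambda^{s/d}\quad(0\le s\le6d),\qquad \|v\|_{H^{-d/2}}^2\ge\lambda/C.\tag{15}$$

The first bound is immediate when $s$ is a multiple of $d$, and follows in general by interpolation. By min–max, the ordered eigenvalues of $T_\pm$ satisfy $\lambda_i^\pm\asymp i^{-d/(d-1)}\le1/i$.

**The two spectra move in opposite directions.** We have

$$\partial_\eta p_\pm=\pm\beta\,\beta'(\eta)\,p\tilde p/g,\qquad \beta'(\eta)>0.$$

For a unit eigenvector $v$ of $T_\pm$ with small eigenvalue $\lambda$, Gårding's inequality and (15) give

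$$\pm\langle\partial_\eta T_\pm v,v\rangle\ge C^{-1}\|v\|^2_{H^{-d/2}}-C\|v\|^2_{H^{-(d+1)/2}}\ge\lambda/C'.$$

Each $\lambda_i^\pm$ is Lipschitz in $\eta$. Where it is differentiable, its derivative equals $\langle\partial_\eta T_\pm v,v\rangle$ for some unit eigenvector $v$ (Kato, 1976). Hence, for $i,j\ge i_0$, the function $\log(\lambda_i^+/\lambda_j^-)$ increases at a rate of at least $1/C$. The set of $\eta$ for which

$$|\log(\lambda_i^+/\lambda_j^-)|\le(i+j)^{-3}$$

therefore has measure $O((i+j)^{-3})$, which is summable over $i$ and $j$.

By the Borel–Cantelli lemma, almost every $\eta$ belongs to only finitely many of these sets. Fix such an $\eta$. Eigenvalues comparable to a number $\lambda$ have index $O(1/\lambda)$. So for all small $\lambda>0$,

$$\max_\pm\ \mathrm{dist}(\lambda,\operatorname{spec}T_\pm)\ge\lambda^4/C.\tag{16}$$

**The eigenfunctions.** Let $f$ have a small eigenvalue $\lambda$, and write $\mathcal O^*(p^{1/2}f)=v_++v_-$. By (15),

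$$\|(T_\pm-\lambda)v_\pm\|\le\|\mathcal R(v_++v_-)\|\le C\lambda^6.$$

By (16), one of $v_\pm$ has norm $O(\lambda^2)$. Replacing $\mathcal O$ by $O_0$ costs $O(\lambda^{1/d})$, again by (15). Taking real parts gives the stated form. The finitely many larger eigenvalues are absorbed into the constant.

Conversely, (15) shows that an eigenvector of $T_\pm$ with small eigenvalue $\lambda$ is an approximate eigenvector of $\mathcal O^*T\mathcal O$, with error $O(\lambda^6)$. So $T$ has an eigenvalue within $O(\lambda^6)$ of $\lambda$. By (16), the small component of the corresponding eigenfunction is $v_\mp$. Both signs therefore occur infinitely often. ∎
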